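\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Dm}{\Diamond}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\ue}{\mathfrak{ue}\,}

\title{Which Global Inferences Between Modalities Are First-Order?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference is globally valid on a frame if every valuation that makes its premises true everywhere also makes its conclusion true everywhere. Wen proved that the inferences from $\Dm^i\Box^jp$ to $\Box^k\Dm^lp$ correspond in this sense to first-order frame conditions. We extend this theorem to a complete classification. For inferences with finitely many premises, all of whose formulas are built from variables by $\neg$, $\Box$ and $\Dm$, we give a syntactic condition that is necessary and sufficient for having a first-order correspondent, and we give the correspondent whenever there is one. We also characterize the classes of frames on which global consequence is local consequence from the iterated boxes of the premises. As applications, we show that several families of inferences without correspondents are not canonical and have coNP-complete validity problems on finite frames, whereas another family is canonical and first-order on finite frames.
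\end{abstract}

\section{Introduction}

Let $\sF$ be a class of frames. We write $\Gamma\vDash_{\sF}\varphi$ if, in models based on frames in $\sF$, $\varphi$ is true at each world at which $\Gamma$ is true. We write $\Gamma\vDash^g_{\sF}\varphi$ if $\varphi$ is true throughout each such model throughout which $\Gamma$ is true. These are local and global consequence, respectively. Wen \cite{Wen} proved two general results about the latter. First, if $\sF$ is closed under point generated subframes, then $\Gamma\vDash^g_{\sF}\varphi$ iff $\Box^\omega\Gamma\vDash_{\sF}\varphi$, where $\Box^\omega\Gamma=\{\Box^n\psi\mid n\ge0,\psi\in\Gamma\}$ \cite[Theorem 8]{Wen}. Second, $\Dm^i\Box^jp\vDash^g_{\sF}\Box^k\Dm^lp$ iff all frames in $\sF$ satisfy
\begin{equation}\label{eq:wen}
\forall w\forall x\exists y\forall z\exists u(R^kwx\land R^iyz\to R^lxu\land R^jzu)
\end{equation}
\cite[Theorem 33]{Wen}. Wen asked for a necessary and sufficient condition in the first result, and for a Sahlqvist-like extension of the second.

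Sufficient conditions for correspondence are available through the universal modality $A$ \cite{GP}: one applies Sahlqvist's theorem \cite{Sahlqvist} to $\bigwedge A\Gamma\to\varphi$. No decidable condition can be exact for arbitrary formulas, by Chagrova's theorem \cite{Chagrova}. The closest exact result is due to van Benthem \cite{vB76}, who determined which implications $Mp\to Np$, with $M$ and $N$ strings of boxes and diamonds, have a local first-order correspondent. That result concerns local consequence from one premise.

Our main result, Theorem~\ref{thm:main}, is an exact classification for global consequence. It covers all inferences with finitely many premises whose formulas are built from variables by $\neg$, $\Box$ and $\Dm$. For the inference from $Mp$ to $Np$ it says that a first-order correspondent exists just in case $M=\Box^j$, or $N=\Box^k\Dm^l$, or a final segment of $N$ is obtained from $M$ by turning some (possibly no) boxes into diamonds. Several premises can interact in further ways. For instance, the inference from $\Dm\Dm\Dm p$ to $\Dm\Box p$ has no correspondent, but acquires one when the premise $\Box^4p$ is added.

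Our negative proofs build on two known ideas. One is van Benthem's L\"owenheim--Skolem argument for the McKinsey formula \cite{vB75}. The other is the use of colourings in modal logic, due to Hughes \cite{Hughes} and developed for canonicity in \cite{GHV,HV}. For recent work on definability and complexity of modal formulas over finite frames, see \cite{BCY,Takahashi}.

We work in the basic modal language $\mathcal L_\Box$ with countably many variables, and follow \cite{BRV} for standard notions. A frame $\fF$ \emph{validates} the inference $\Gamma/\varphi$ if $\Gamma\vDash^g_{\{\fF\}}\varphi$, in which case it validates all substitution instances too. Otherwise it \emph{refutes} the inference. An inference is \emph{elementary} if the frames validating it are exactly the models of a first-order sentence, its \emph{correspondent}. We denote by $\fF_w$ the subframe generated by $w$, by $\fF^+$ the complex algebra, and by $\ue\fF$ the ultrafilter extension.

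Section~\ref{sec:local} gives the exact form of Wen's first result. Section~\ref{sec:corr}, which is independent of it, proves the classification. Section~\ref{sec:app} applies our constructions to canonicity and finite frames, and Section~\ref{sec:end} lists what remains open.

\section{Reducing Global to Local Consequence}\label{sec:local}

Closure under point generated subframes is not necessary for the reduction \cite[Fact 10]{Wen}. The exact condition is obtained by adapting the diagram argument of Goldblatt and Thomason \cite{GT}.

\begin{thm}\label{thm:local}
For any class of frames $\sF$, the following are equivalent.
\begin{enumerate}
\item For all $\Gamma\cup\{\varphi\}\subseteq\mathcal L_\Box$, $\Gamma\vDash^g_{\sF}\varphi$ iff $\Box^\omega\Gamma\vDash_{\sF}\varphi$.
\item For all $\fF\in\sF$ and $w$ in $\fF$, every countable subalgebra of $\fF_w^+$ embeds into $\fG^+$ for some $\fG\in\sF$.
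\end{enumerate}
If $\sF$ is closed under ultraproducts, they are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{2}
\item For all $\fF\in\sF$ and $w$ in $\fF$, $\ue\fF_w$ is a bounded morphic image of a frame in $\sF$.
\end{enumerate}
\end{thm}

\begin{proof}
$1\Rightarrow2)$ Let $B$ be a countable subalgebra of $\fF_w^+$. Enlarging it, assume $\{w\}\in B$. Take a variable $p_a$ for each $a\in B$, and let $\Gamma$ consist of all formulas
\[
p_{a\cap b}\leftrightarrow p_a\land p_b,\qquad p_{-a}\leftrightarrow\neg p_a,\qquad p_{\Dm a}\leftrightarrow\Dm p_a .
\]
The valuation $p_a\mapsto a$ shows that $\Box^\omega\Gamma\nvDash_{\sF}\neg p_{\{w\}}$. So there is a model $(\fG,V)$ with $\fG\in\sF$ in which $\Gamma$ is true everywhere and $p_{\{w\}}$ somewhere. Then $a\mapsto V(p_a)$ is a homomorphism from $B$ to $\fG^+$. If $a\ne\emptyset$, then $\{w\}\subseteq\Dm^ka$ for some $k$, whence $V(p_a)\neq\emptyset$. Thus the homomorphism is injective.

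$2\Rightarrow1)$ The direction from right to left holds for every $\sF$. Suppose $\Box^\omega\Gamma$ is true and $\varphi$ is false at $w$ in a model on $\fF\in\sF$. The truth sets of formulas in the submodel generated by $w$ form a countable subalgebra of $\fF_w^+$. In it the members of $\Gamma$ take the top value and $\varphi$ does not. An embedding into $\fG^+$ preserves both facts, so $\Gamma\nvDash^g_{\sF}\varphi$.

$3\Rightarrow2)$ If $\ue\fF_w$ is a bounded morphic image of $\fG$, we have embeddings $\fF_w^+\to(\ue\fF_w)^+\to\fG^+$.

$2\Rightarrow3)$ Every algebra embeds into an ultraproduct of its finitely generated subalgebras, and an ultraproduct of complex algebras embeds into the complex algebra of the ultraproduct. Hence $\fF_w^+$ embeds into $\fG^+$ for some $\fG\in\sF$. By duality, $\ue\fF_w$ is a bounded morphic image of $\ue\fG$. The latter is a bounded morphic image of an ultrapower of $\fG$ (see \cite[Chapters 3 and 5]{BRV}).
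\end{proof}

\section{Global Correspondence}\label{sec:corr}

A \emph{modality} is a finite, possibly empty, string of boxes and diamonds. We number its positions $1,2,\dots$ \emph{from the right}. For a modality $M$, let $|M|$ be its length, $M_{(i)}$ its final segment of length $i$, and $D(M)$ the set of positions of its diamonds. Let $\lambda(M)$ be the number of boxes before its leftmost diamond, with $\lambda(M)=\infty$ if there is no diamond. For example, $D(\Box\Dm\Box\Box)=\{3\}$ and $\lambda(\Box\Dm\Box\Box)=1$. For $s\ge0$, define
\[
M\sqsubseteq_sN\quad\text{iff}\quad |M|+s\le|N|\text{ and }\{i+s\mid i\in D(M)\}\subseteq D(N).
\]

A \emph{literal} is a formula $Mq$ or $M\neg q$, with $q$ a variable. Every formula built from a variable by $\neg,\Box,\Dm$ is equivalent to a literal. Since $p$ and $\neg p$ can be exchanged throughout an inference, we may assume that the conclusion has no negation.

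From now on, $\Gamma$ is a finite set of literals and the conclusion is $Np$. Put $n=|N|$ and $\Sigma=\{M\mid Mp\in\Gamma\}$. Let $\lambda(\Gamma)$ be the least $\lambda(M)$ for the modalities $M$ of the literals in $\Gamma$, with $\min\emptyset=\infty$. An \emph{opposed pair} is a pair $(M,K)$ such that $Mq,K\neg q\in\Gamma$ for some variable $q$.

\begin{defn}\label{def:tame}
If $\Gamma$ has an opposed pair, then $\Gamma/Np$ is \emph{tame} when one of the following holds:
\begin{itemize}
\item[(a)] $D(M)\cap D(K)=\emptyset$ for some opposed pair $(M,K)$;
\item[(b)] $M\sqsubseteq_0N$ for some $M\in\Sigma$, and $\lambda(\Gamma)\le\lambda(N)$.
\end{itemize}
If $\Gamma$ has no opposed pair, then $\Gamma/Np$ is \emph{tame} when one of the following holds:
\begin{itemize}
\item[(c)] $\Sigma=\emptyset$, or $N=\Box^k\Dm^l$ for some $k,l\ge0$;
\item[(d)] $M\sqsubseteq_0N$ for some $M\in\Sigma$;
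\item[(e)] there is $j\ge0$ such that $\Box^j\in\Sigma$ and, for every $M\in\Sigma$ with $|M|<j$, we have $N\sqsubseteq_sM$ for some $s\ge1$.
\end{itemize}
\end{defn}

We shall prove that the elementary inferences are exactly the tame ones.

\subsection{Tame Inferences}

Given a frame $(W,R)$ and $Y\subseteq W$, let $MY$ be the truth set of $Mp$ when $V(p)=Y$. If $Y$ is first-order definable, then $MY=W$ is a first-order condition, by the standard translation. Let $W_i=\{x\mid\exists yR^iyx\}$ and $W_\infty=\emptyset$, so that $W=W_0\supseteq W_1\supseteq\cdots$. Let $\sigma_i$ be the sentence saying that every world in $W_i$ has a successor. Note that $\sigma_i$ implies $\sigma_{i'}$ for $i\le i'$.

\begin{fact}\label{fact:basic}
In any frame, for any modalities $M,K$ and any $Y\subseteq W$:
\begin{enumerate}
\item if $MY=W$, then $\sigma_{\lambda(M)}$ holds;
\item if $\sigma_{\lambda(K)}$ holds, $M\sqsubseteq_0K$ and $MY=W$, then $KY=W$. In particular, $\sigma_{\lambda(K)}$ implies $KW=W$.
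\end{enumerate}
\end{fact}

\begin{proof}
Item 1 is immediate. For item 2, prefixing boxes to $M$ preserves both $D(M)$ and $MY=W$, so assume $|M|=|K|=k$. We show $W_{k-i}\cap M_{(i)}Y\subseteq K_{(i)}Y$ by induction on $i$. Successors of worlds in $W_{k-i}$ lie in $W_{k-i+1}$, so the step is clear if $M$ and $K$ agree at position $i$. Otherwise $M$ has a box and $K$ a diamond there. Then $k-i\ge\lambda(K)$, so the worlds in $W_{k-i}$ have successors, and the step follows again. The case $i=k$ is the claim.
\end{proof}

For a variable $q$, let $j_q$ be the least $j$ with $\Box^jq\in\Gamma$, and $j'_q$ the least $j$ with $\Box^j\neg q\in\Gamma$. Let $\nu$ be the minimum of $\lambda(\Gamma)$ and all the values $\max(j_q,j'_q)$.

\begin{prop}\label{prop:tame}
Every tame inference is elementary, with the following correspondent.
\begin{center}
\begin{tabular}{l|l}
\textup{(a)} & $W_\nu=\emptyset\to NW_{j_p}=W$\\
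\textup{(b)} & $\top$\\
\textup{(c)}, $\Sigma=\emptyset$ & $\sigma_{\lambda(\Gamma)}\to N\emptyset=W$\\
\textup{(c)}, $\Sigma\ne\emptyset$ & $\sigma_{\lambda(\Gamma)}\to\forall x\in W_k\bigvee_{M\in\Sigma}M(W-R^l(x))\ne W$\\
\textup{(d)} & $\sigma_{\lambda(\Gamma)}\to\sigma_{\lambda(N)}$\\
\textup{(e)} & $\sigma_{\lambda(\Gamma)}\to NW_j=W$
\end{tabular}
\end{center}
\end{prop}

\begin{proof}
(a) Let $Mq,K\neg q\in\Gamma$ with $D(M)\cap D(K)=\emptyset$. No serial model makes both true everywhere. Indeed, prefix boxes so that $|M|=|K|$. If $M_{(i)}q$ and $K_{(i)}\neg q$ hold at a world and $i\geq1$, then $M_{(i-1)}q$ and $K_{(i-1)}\neg q$ hold at some successor, as at most one of the leading operators is a diamond. At $i=0$ this is absurd.

If $\Gamma$ is true everywhere in a model, then $W_{\lambda(\Gamma)}$ is closed under $R$ and its worlds have successors. So it must be empty. Conversely, if $W_{\lambda(\Gamma)}=\emptyset$, all premises containing a diamond are vacuously true. The other premises say that $W_{j_q}\subseteq V(q)\subseteq W-W_{j'_q}$ for each $q$. Hence some valuation makes $\Gamma$ true everywhere iff $W_\nu=\emptyset$, and then $q\mapsto W_{j_q}$ is the least one. The claim follows since $Np$ is monotone in $p$.

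(b) This follows directly from Fact~\ref{fact:basic}.

In the remaining cases there is no opposed pair. If $\sigma_{\lambda(\Gamma)}$ fails, the inference is vacuously valid, so assume that it holds. Each variable occurs in $\Gamma$ with at most one sign, so by Fact~\ref{fact:basic} the value $W$ or $\emptyset$ makes all its premises true. Therefore the frame validates the inference iff
\begin{equation}\label{eq:red}
\text{for all }Y\subseteq W,\text{ if }MY=W\text{ for all }M\in\Sigma,\text{ then }NY=W.
\end{equation}

(c) If $\Sigma=\emptyset$, then \eqref{eq:red} says $N\emptyset=W$. If $N=\Box^k\Dm^l$, then $NY\neq W$ iff $Y\subseteq W-R^l(x)$ for some $x\in W_k$. By monotonicity it suffices to test the sets $W-R^l(x)$.

(d) Taking $Y=W$ in \eqref{eq:red} gives $\sigma_{\lambda(N)}$. The converse is Fact~\ref{fact:basic}(2).

(e) Since $\Box^jY=W$ iff $W_j\subseteq Y$, the condition $NW_j=W$ implies \eqref{eq:red}. Conversely, assume \eqref{eq:red}. We show $NW_i=W$ for $i\le j$ by induction. For $i=0$ take $Y=W$. Suppose $i<j$ and $NW_i=W$. It suffices to show $MW_{i+1}=W$ for each $M\in\Sigma$.

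If $|M|\ge j$, then $\Box^j\sqsubseteq_0M$ and $\Box^jW_{i+1}=W$. If $|M|<j$, then $N\Box^s\sqsubseteq_0M$ for some $s\ge1$, and $N\Box^sW_{i+1}=W$ because $W_i\subseteq\Box^sW_{i+1}$. In both cases Fact~\ref{fact:basic}(2) applies.
\end{proof}

Case (c) is the usual Sahlqvist substitution. For the single premise $\Dm^i\Box^jp$, the antecedent $\sigma_{\lambda(\Gamma)}$ is redundant and we recover \eqref{eq:wen}.

\subsection{Premises with an Opposed Pair}

A \emph{hypergraph} $H=(X,E)$ is a set $X$ of vertices with a nonempty family $E$ of nonempty subsets, called edges. It is \emph{$c$-colourable} if $X$ can be coloured with at most $c$ colours so that no edge is monochromatic. Throughout this subsection, $\Gamma$ has an opposed pair and both (a) and (b) fail.

\begin{fact}\label{fact:counter}
Some finite frame refutes $\Gamma/Np$.
\end{fact}

\begin{proof}
Suppose first that $k=\lambda(N)<\lambda(\Gamma)$. On the chain $0\to1\to\dots\to k$, $Np$ is false at $0$, and the premises containing a diamond are vacuously true. As (a) fails, the variable of any other premise occurs in $\Gamma$ with one sign only, so these premises can be made true as well.

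Otherwise no $M\in\Sigma$ satisfies $M\sqsubseteq_0N$. Take the finite binary strings $b=b_1\dots b_h$ as worlds, and let $b$ see $0b$ and $1b$. Put $b\in V(q)$ iff there is $Mq\in\Gamma$ with $|M|\le h$ and $b_i=1$ for all $i\in D(M)$. A premise $Mq$ is verified by choosing the bit $1$ at each diamond. A premise $K\neg q$ is verified by choosing $0$ at each diamond, because (a) fails. Finally, $Np$ is falsified at the empty string by choosing $0$ at each box. Filtration gives a finite countermodel.
\end{proof}

\begin{lem}\label{lem:opp}
There are a number $c$ and, for each hypergraph $H$, a frame $\fF_H$ such that
\begin{enumerate}
\item if $H$ is $2$-colourable, then $\fF_H$ refutes $\Gamma/Np$;
\item if $\fF_H$ refutes $\Gamma/Np$, then $H$ is $c$-colourable.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $Mq,K\neg q\in\Gamma$ so that $S=D(M)\cap D(K)$ has the least size among all opposed pairs, and fix $d\in S$. Let $\ell$ bound the lengths of the modalities in $\Gamma$. Consider the triples $(h,y,b)$ with height $-\ell\le h\le\ell$ and $b\in\{0,1\}^\ell$, where $y\in E$ if $h\ge d$ and $y\in X$ if $h<d$. The successors of $(h,y,b)$ are all the triples
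\[
(\max(h-1,-\ell),\ y',\ \beta b_1\dots b_{\ell-1})
\]
subject to two conditions:
\begin{itemize}
\item $\beta=0$ if $h\in S$, and $\beta$ is any bit otherwise;
\item $y'\in y$ if $h=d$, and $y'=y$ otherwise.
\end{itemize}
Let $\fF_H$ be the disjoint union of this serial frame and the frame from Fact~\ref{fact:counter}.

1) Let $\chi:X\to\{0,1\}$ leave no edge monochromatic. It suffices to make $\Gamma$ true at all triples. Call $i\in\{1,\dots,\ell\}$ \emph{good} at $(h,y,b)$ if
\[
h+i\notin S\text{ and }b_i=1,\quad\text{or}\quad h+i=d\text{ and }\chi(y)=1,\quad\text{or}\quad h+i\in S-\{d\}.
\]
Consider a path ending at $(h,y,b)$, and its $i$th step from the end, where $i\le\ell$. This step starts at height $h+i$, unless $h=-\ell$, in which case neither its starting height nor $h+i$ is in $S$. It chooses the bit $b_i$, and if $h+i=d$ it chooses the vertex $y$.

For each variable $r$, let $V(r)$ contain the triples at which, for some $M'r\in\Gamma$, all members of $D(M')$ are good. To verify a premise $M'r$, choose at each diamond the bit $1$ if the current height is not in $S$, and a vertex of colour $1$ if it is $d$. Whatever is chosen at the boxes, all members of $D(M')$ are good at the endpoint.

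To verify a premise $K'\neg r$, choose at each diamond the bit $0$, and a vertex of colour $0$ if the height is $d$. At the endpoint $(h,y,b)$, a position $i\in D(K')$ can be good only if $h+i\in S-\{d\}$. So fewer than $|S|$ members of $D(K')$ are good. But $|D(M')\cap D(K')|\ge|S|$ for every $M'r\in\Gamma$. Hence $r$ is false at the endpoint, as required.

2) Suppose $V$ makes $\Gamma$ true everywhere. Colour $x\in X$ by the set $\{b\mid(0,x,b)\in V(q)\}$. This uses at most $c=2^{2^\ell}$ colours. Fix $e\in E$, and prefix boxes to $M$ and $K$ so that both have length $\ell$. Starting from $u_\ell=v_\ell=(\ell,e,0\dots0)$, we construct two paths such that, for $i=\ell,\dots,0$, the triples $u_i,v_i$ have height $i$ and the same bit string, $M_{(i)}q$ holds at $u_i$, and $K_{(i)}\neg q$ holds at $v_i$.

If $i\in S$, take a witness for each of the two diamonds. Both have the new bit $0$. If $i\notin S$, a successor is determined by its new bit, and at most one of the two operators is a diamond. Use on both paths the bit of a witness for that diamond, or $0$ if there is none.

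We end with $u_0=(0,x,b)\in V(q)$ and $v_0=(0,x',b)\notin V(q)$, where $x,x'\in e$. So $e$ is not monochromatic.
\end{proof}

\begin{prop}\label{prop:opp}
If $\Gamma$ has an opposed pair and $\Gamma/Np$ is not tame, then some frame validating $\Gamma/Np$ has an elementary subframe refuting it.
\end{prop}

\begin{proof}
Let $X=\mathbb N$, and let $E$ consist of all its infinite subsets. Then $H$ is not $c$-colourable, so $\fF_H$ validates the inference. Expand $\fF_H$ by finitely many unary functions that pass between the triples carrying the same edge. By the L\"owenheim--Skolem theorem, there is a countable elementary substructure containing the finite component, all triples carrying a vertex, and some triple carrying an edge. Its frame is $\fF_{(X,E')}$ for a countable $E'\subseteq E$. We can $2$-colour $(X,E')$ by going through $E'$ and giving two fresh vertices of each edge different colours. So $\fF_{(X,E')}$ refutes the inference.
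\end{proof}

\subsection{Premises without an Opposed Pair}\label{sub:noopp}

Throughout this subsection, $\Gamma$ has no opposed pair and (c), (d), (e) all fail. Our frames will be serial, so by \eqref{eq:red} only the premises $Mp$ with $M\in\Sigma$ matter.

\begin{defn}
A serial frame is \emph{layered} if it has a world $t$ that sees only itself, and every other world has a level $h\in\mathbb N$ such that each of its successors is $t$ or has level $h-1$.
\end{defn}

As $\Sigma\neq\emptyset$, a valuation making the premises true at $t$ has $t\in V(p)$. We consider only valuations with $t\in V(p)$.

\begin{fact}\label{fact:layer}
In a layered frame, $Kp$ is true at $w$ in each of the following cases:
\begin{enumerate}
\item $w=t$, or the level of $w$ is less than $|K|$;
\item the level of $w$ is not $|K|$, and $p$ is false only at worlds of level $0$;
\item for some $i\in D(K)$, every world in $R^{|K|-i}(w)$ sees $t$.
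\end{enumerate}
\end{fact}

\begin{proof}
On serial frames, $\Box^{|K'|}\psi$ implies $K'\psi$ for any modality $K'$. In the first two cases $\Box^{|K|}p$ is true at $w$. In the third, $\Box^{|K|-i}K_{(i)}p$ is.
\end{proof}

Since (c) fails, $N$ contains the string $\Dm\Box$. Fix $a\ge2$ with $a\in D(N)$ and $a-1\notin D(N)$. For a hypergraph $H=(X,E)$, define a layered frame $\fN_H$. Besides $t$, its worlds are
\[
(h,*)\ \ (a\le h\le n),\qquad(a-1,e)\ \ (e\in E),\qquad(h,x)\ \ (0\le h\le a-2,\ x\in X),
\]
with the first coordinate as level. We identify $(0,x)$ with $x$. The world $(a,*)$ sees every $(a-1,e)$, and $(a-1,e)$ sees $(a-2,x)$ for every $x\in e$. Any other $(h,y)$ with $h>0$ sees $(h-1,y)$. In addition, $(h,y)$ sees $t$ iff $h\notin D(N)$.

\begin{fact}\label{fact:N}
In $\fN_H$:
\begin{enumerate}
\item $Np$ is false at $(n,*)$ iff every edge has a vertex outside $V(p)$;
\item for $K\in\Sigma$, $Kp$ is true at every world of level $|K|$.
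\end{enumerate}
\end{fact}

\begin{proof}
1) Arrows to $t$ start only at levels not in $D(N)$. So, by induction on $h$, the formula $N_{(h)}p$ is true at $(h,x)$ iff $x\in V(p)$, at $(h,e)$ iff $e\subseteq V(p)$, and at $(h,*)$ iff some edge is included in $V(p)$.

2) If there is such a world, then $|K|\le n$. As (d) fails, there is $i\in D(K)-D(N)$. Apply Fact~\ref{fact:layer}(3).
\end{proof}

To make the inference valid, we add worlds at which a premise fails whenever $Np$ fails at $(n,*)$. The difficulty is that $Np$ may fail at the added worlds themselves. We therefore add a family of worlds that also repairs its own failures.

\begin{prop}\label{prop:noopp}
If $\Gamma$ has no opposed pair and $\Gamma/Np$ is not tame, then some frame validating $\Gamma/Np$ has an elementary subframe refuting it.
\end{prop}

\begin{proof}
Choose $M\in\Sigma$, a bound $\ell$ and a set $T$ of levels as follows, writing $m=|M|$.
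\begin{itemize}
\item Case 1: every member of $\Sigma$ contains a diamond. Take any $M\in\Sigma$, $\ell=\infty$ and $T=\emptyset$.
\item Case 2: $j$ is least with $\Box^j\in\Sigma$. As (e) fails, there is $M\in\Sigma$ with $m<j$ such that $N\sqsubseteq_sM$ for no $s\ge1$. Take $\ell=m$ and $T=\{1,\dots,m\}-D(M)$.
\end{itemize}
In both cases, every $K\in\Sigma$ with $|K|\le\ell$ contains a diamond. In particular, $m\ge1$.

Let $H$ have vertex set $X=\mathbb N\times\mathbb N$ and edges $e_i=\{i\}\times\mathbb N$. Call a subset of $X$ \emph{thin} if it has at most one vertex in each edge. We define \emph{bundles} and their \emph{supports} by induction. A bundle of level $0$ is a vertex $x$, with support $\{x\}$. For $h<\ell$, a bundle of level $h+1$ is an infinite set of bundles of level $h$ whose supports are pairwise disjoint and have a thin union. This union is its support.

Let $\fF$ be obtained from $\fN_H$ by adding all bundles of positive level as new worlds. Such a bundle sees its elements, and it sees $t$ iff its level is in $T$. Then $\fF$ is layered and has $\fN_H$ as a generated subframe.

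\emph{$\fF$ validates the inference.} Suppose that the premises are true everywhere and $Np$ is false at $w$. By Fact~\ref{fact:layer}(1), $w$ has level $n+s$ for some $s\ge0$. We claim that $s=0$ in Case 2, and that in both cases there is a bundle $Q$ of level $s+1$ with no element in $V(p)$.

If $w=(n,*)$, then $s=0$. By Fact~\ref{fact:N}(1), we obtain $Q$ by choosing one vertex outside $V(p)$ from each edge.

Otherwise $w$ is a bundle. In Case 2 we have $n+s\le m$. If $s\ge1$, the choice of $M$ would give $i\in D(N)$ with $i+s\in T$, and $Np$ would be true at $w$ by Fact~\ref{fact:layer}(3). So $s=0$ in this case. Now, in either case, write $N=\Box^{\lambda(N)}\Dm K$. The formula $\Dm Kp$ is false at some $w'\in R^{\lambda(N)}(w)$, which must be a bundle of level $s+|K|+1$. For each element $u$ of $w'$, $Kp$ is false at $u$, so some world in $R^{|K|}(u)$ is outside $V(p)$. This world is a bundle of level $s$ whose support is included in that of $u$. Choosing one for each $u$ gives $Q$, and proves the claim.

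A bundle of level $h$ with $1\le h<\ell$ can be partitioned into infinitely many infinite sets, and these form a bundle of level $h+1$. Since $s+m\le\ell$, we can do this $m-1$ times, starting from $Q$. We get a bundle $v$ of level $s+m$ whose descendants of level $s$ are the elements of $Q$. For $i\in D(M)$ we have $s+i\notin T$, so bundles of level $s+i$ see only their elements. By induction on $i$, the formula $M_{(i)}p$ is false at every bundle in $R^{m-i}(v)$. Thus $Mp$ is false at $v$, a contradiction.

\emph{An elementary subframe refutes the inference.} Let $\fF'$ be a countable elementary subframe of $\fF$ containing the countable frame $\fN_H$. By elementarity, each bundle of positive level in $\fF'$ has infinitely many of its elements in $\fF'$. In particular, $\fF'$ is layered. List the supports of its bundles as $S_0,S_1,\dots$. As they are thin, we can choose $x_i\in e_i-(S_0\cup\dots\cup S_i)$. Then $P=\{x_i\mid i\in\mathbb N\}$ meets each $S_k$ in a finite set. Make $p$ false exactly on $P$. By Fact~\ref{fact:N}(1), $Np$ is false at $(n,*)$.

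Let $K\in\Sigma$. By Facts~\ref{fact:layer} and \ref{fact:N}(2), it remains to verify $Kp$ at the bundles of level $|K|$. If there are any, then $|K|\le\ell$, so $K=\Box^{\lambda(K)}\Dm K'$ for some $K'$. It suffices to verify $\Dm K'p$ at each bundle $u$ of level $|K'|+1$ in $\fF'$. The infinitely many elements of $u$ in $\fF'$ have pairwise disjoint supports, and the support of $u$ contains only finitely many members of $P$. So the support of one such element misses $P$. Then $p$ is true at all worlds reachable from this element, so $K'p$ is true at it, as required.
\end{proof}

\subsection{The Classification}

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite set of literals and $N$ a modality. The following are equivalent.
\begin{enumerate}
\item $\Gamma/Np$ is elementary.
\item The class of frames validating $\Gamma/Np$ is closed under ultrapowers.
\item This class is closed under elementary subframes.
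\item $\Gamma/Np$ is tame.
\end{enumerate}
When they hold, for any class $\sF$ we have $\Gamma\vDash^g_{\sF}Np$ iff every frame in $\sF$ satisfies the sentence given in Proposition~\ref{prop:tame}.
\end{thm}

\begin{proof}
$1\Rightarrow2)$ By \L o\'s's theorem.

$2\Rightarrow3)$ By the Keisler--Shelah theorem, a frame and any elementary subframe of it have isomorphic ultrapowers. By \L o\'s's theorem, a countermodel on the subframe would give one on its ultrapower.

$3\Rightarrow4)$ By Propositions~\ref{prop:opp} and \ref{prop:noopp}.

$4\Rightarrow1)$ By Proposition~\ref{prop:tame}.
\end{proof}

In particular, elementarity of these inferences is decidable in polynomial time. For one premise without negation, the criterion becomes very short.

\begin{cor}\label{cor:one}
$Mp/Np$ is elementary iff $M=\Box^j$ for some $j$, or $N=\Box^k\Dm^l$ for some $k,l$, or $M\sqsubseteq_0N$.
\end{cor}

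Thus the premise in Wen's theorem may be replaced by any $Mp$, but the form of the conclusion is optimal. For any other $N$, the inference $\Dm^ip/Np$ is not elementary once $i>|N|$. The following table collects some instances.

\begin{center}
\begin{tabular}{l|l}
Elementary & Not elementary\\
\hline
$\Box\Dm\Box p\,/\,\Box\Dm p$, by (c) & $\Dm p\,/\,\Dm\Box p$\\
$\Box\Dm p\,/\,\Dm\Box\Dm p$, by (d) & $\Box\Dm p\,/\,\Dm\Box p$\\
$\Dm\Dm\Dm p,\Box^4p\,/\,\Dm\Box p$, by (e) & $\Dm\Dm p,\Box^4p\,/\,\Dm\Box p$\\
$\Box\Dm\Box q,\Box\Box\Dm\neg q\,/\,p$, by (a) & $\Dm\Box q,\Dm\Box\neg q\,/\,p$
\end{tabular}
\end{center}

\section{Applications}\label{sec:app}

We regard a descriptive frame as a Stone space with a relation such that each $R(w)$ is closed and $\Dm$ preserves clopen sets. Its admissible valuations take clopen values. An inference is \emph{canonical} if, whenever it is valid on a descriptive frame, it is valid on the underlying Kripke frame.

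\subsection{Non-Canonicity and Hardness}

\begin{thm}\label{thm:hard}
Let $\Gamma$ be a finite set of literals such that $\Gamma/Np$ is not tame. Suppose that $\Gamma$ has an opposed pair, or some $M\in\Sigma$ has $|M|\le|N|$, or $\Sigma=\{M\}$ and $N\sqsubseteq_sM$ for no $s\ge1$. Then
\begin{enumerate}
\item $\Gamma/Np$ is not canonical;
\item no first-order sentence defines its validity on finite frames;
\item deciding whether a finite frame validates it is coNP-complete.
\end{enumerate}
\end{thm}

\begin{proof}
We first obtain frames $\fF_H$ with the two properties in Lemma~\ref{lem:opp}. If there is an opposed pair, the lemma provides them. Otherwise choose, among the shortest members of $\Sigma$, an $M$ with the fewest diamonds, and put $m=|M|$. By hypothesis, $N\sqsubseteq_sM$ for no $s\ge1$. Since (e) fails, $D(M)\ne\emptyset$. Fix $d\in D(M)$, with $d\in D(N)$ if possible.

Let $\fF_H$ extend $\fN_H$ by new worlds $[h,e]$ for $d\le h\le m$ and $e\in E$, and $[h,x]$ for $1\le h<d$ and $x\in X$, each of level $h$. Put $[0,x]=x$. The world $[d,e]$ sees $[d-1,x]$ for every $x\in e$, and any other new world $[h,y]$ sees $[h-1,y]$. In addition, $[h,y]$ sees $t$ iff $h\notin D(M)$. As in Fact~\ref{fact:N}(1), $Mp$ is true at $[m,e]$ iff $e$ meets $V(p)$.

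Given a $2$-colouring of $H$, make $p$ false exactly on one colour class. Then $Np$ is false at $(n,*)$. For $K\in\Sigma$, we need only verify $Kp$ at the new worlds of level $|K|$, and these exist only if $|K|=m$. The case $K=M$ was just noted. If $K\neq M$, then $D(K)\not\subseteq D(M)$, and Fact~\ref{fact:layer}(3) applies.

Conversely, let $V$ refute the inference on $\fF_H$. Then every edge meets $V(p)$. We check that $Np$ is true at each new world of level $n+s$ with $s\ge0$. If $N\not\sqsubseteq_sM$, this is Fact~\ref{fact:layer}(3). Otherwise $s=0$ and $\emptyset\neq D(N)\subseteq D(M)$, so $d\in D(N)$. The world is then some $[n,e]$, and $Np$ is verified by choosing a vertex in $e\cap V(p)$ at position $d$. Hence $Np$ must fail at $(n,*)$, and $V(p)$ gives a $2$-colouring of $H$. So both properties hold with $c=2$.

In both constructions, $\fF_H$ consists of a fixed finite number of parts, each a copy of $X$, a copy of $E$, or a single point. From one part to another, $R$ is empty, total, the identity, or the relation from edges to their vertices. The colour of $x$ obtained from a refuting valuation depends only on the truth values of one variable at the copies of $x$.

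1) Let $X$ be the Cantor space with its uniform probability measure. Let $E$ be the set of closed sets of measure at least $1/c$, with the Vietoris topology. A closed set of smaller measure is included in a clopen set of measure less than $1/c$. So $E$ is closed in the Vietoris space, and is a Stone space. The topological sum of the parts makes $\fF_H$ descriptive.

An admissible refuting valuation would give a $c$-colouring with clopen classes. One class would have measure at least $1/c$ and so be a monochromatic edge, which is impossible. On the other hand, there is a Bernstein set, that is, a subset of $X$ such that both it and its complement meet every uncountable closed set. So $H$ is $2$-colourable, and the underlying Kripke frame refutes the inference.

2) By \cite{Erdos}, there are finite graphs $G$ of arbitrarily large girth that are not $c$-colourable. Let $H$ be the disjoint union of two copies of $G$, and $H'$ the bipartite double cover of $G$. Then $\fF_H$ validates the inference and $\fF_{H'}$ refutes it.

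For any given radius, if the girth is large enough, there is a bijection between the vertex--edge incidence structures of $H$ and $H'$ that preserves the isomorphism types of neighbourhoods of that radius. By Hanf locality \cite[Chapter 4]{Libkin}, for any $k$ we can thus choose $G$ so that Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game on these structures. Answering always in the part where Spoiler has played, she also wins on $\fF_H$ and $\fF_{H'}$.

3) A refuting valuation can be guessed and checked in polynomial time. Dinur, Regev and Smyth \cite{DRS} proved that, for each fixed $c\ge2$, it is NP-hard to distinguish $2$-colourable finite $3$-uniform hypergraphs from those that are not $c$-colourable. The map $H\mapsto\fF_H$ is a polynomial reduction of this problem to refutability.
\end{proof}

\subsection{Canonical Inferences without Correspondents}

The additional hypothesis in Theorem~\ref{thm:hard} cannot be dropped. Fine \cite{Fine} gave a canonical modal formula whose frames are not first-order definable. For global consequence, this already happens with $\Dm\Dm\Dm p/\Dm\Box p$.

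\begin{thm}\label{thm:can}
Suppose $N$ contains a diamond and ends with a box, and $m>|N|$. Then $\Dm^mp/Np$ is not elementary, but it is canonical, and its validity on finite frames is first-order definable.
\end{thm}

\begin{proof}
It is not elementary by Corollary~\ref{cor:one}. Let $Z=\{z\mid\exists y\,R^m(y)\subseteq\{z\}\}$, and let $\theta$ be the first-order sentence $\sigma_0\to NZ=W$. If $\Dm^mY=W$, then the frame is serial and $Z\subseteq Y$. So every frame satisfying $\theta$ validates the inference. As finite frames are descriptive, it remains to show $NZ=W$ in each serial descriptive frame validating the inference.

Let $\mathcal U$ be the family of clopen sets $a$ with $\Dm^ma=W$. It contains $W$, it is upward closed among clopen sets, and $Na=W$ for all $a\in\mathcal U$. By seriality we may weaken boxes to diamonds and prefix further diamonds. So for clopen $a$:
\begin{itemize}
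\item if $a\in\mathcal U$, then $\Dm^{n-1}\Box a=W$, whence $\Box a\in\mathcal U$;
\item if $\Dm a\in\mathcal U$, then $\Dm^{n+1}a=W$, whence $a\in\mathcal U$.
\end{itemize}
For $a,b\in\mathcal U$, we have $\Box^ma=\Box^ma\cap\Dm^mb\subseteq\Dm^m(a\cap b)$. The first item gives $\Dm^m(a\cap b)\in\mathcal U$, and the second gives $a\cap b\in\mathcal U$. Thus $\mathcal U$ is a filter.

The box commutes with all intersections. By Esakia's lemma (see \cite{SV}), the diamond commutes with downward directed intersections of clopen sets. Hence $N(\bigcap\mathcal U)=\bigcap_{a\in\mathcal U}Na=W$.

Finally, let $z\in\bigcap\mathcal U$. For each clopen $b$ containing $z$, we have $W-b\notin\mathcal U$, that is, $\Box^mb\ne\emptyset$. These sets $\Box^mb$ are clopen and downward directed, so by compactness they have a common point $y$. Then $R^m(y)\subseteq\{z\}$. Therefore $\bigcap\mathcal U\subseteq Z$, and $NZ=W$.
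\end{proof}

\section{Concluding Remarks}\label{sec:end}

For global inferences with finitely many premises built by $\neg$, $\Box$ and $\Dm$, Theorem~\ref{thm:main} settles first-order correspondence over all frames. Our results on canonicity and on finite frames are not complete classifications, and Theorem~\ref{thm:can} shows that the dividing lines there are different from tameness. Which inferences $Mp/Np$ with $|M|>|N|$ are canonical? Are they exactly those that are first-order on finite frames? Does a classification remain possible with several accessibility relations, or with a disjunction of literals as conclusion? These questions remain open here.

\end{document}
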